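# ON LEAST SQUARES GROUPING IN THE PLANE

Claude

*Autonomous unpublished manuscript*

How much work is needed to divide $K$ weighted points of the plane into $G$ groups with the least sum of squares within groups? It is shown that $K^{O(G^{1-\varepsilon})}$ exact arithmetic operations suffice, for a certain very small absolute constant $\varepsilon>0$. The best earlier exponent was $O(G/(\log G)^{2/3})$. The method is deterministic, and the coordinates and positive weights are arbitrary.

## 1. INTRODUCTION

Fisher [6] studied the division of weighted elements into homogeneous groups when each element is described by a single number. He proved that a best grouping consists of intervals, and combined this fact with a suboptimization lemma to compute one. In his closing section he asked for a theory and a computing method covering measures of more than one dimension. The present paper gives an exact method for two dimensions.

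There are $K$ elements, element $i$ having a weight $w_i>0$ and a measure $a_i\in\mathbb R^2$. For a given positive integer $G<K$, they are to be divided into $G$ nonempty groups so as to minimize

$$D=\sum_{i=1}^K w_i\,|a_i-\bar a_i|^2, \tag{1}$$

where $\bar a_i$ is the weighted mean of the group containing $i$. As in [6], a minimizing partition is called a *least squares partition*. The problem is now also known as planar $k$-means.

> *Theorem:* There is an absolute constant $\varepsilon>0$ such that, for arbitrary positive weights and arbitrary measures in the plane, a deterministic algorithm finds a least squares partition in $K^{O(G^{1-\varepsilon})}$ operations. Exact additions, subtractions, multiplications, divisions and comparisons are counted as one operation each. For rational data of total length $\Lambda$ bits, it takes $K^{O(G^{1-\varepsilon})}\Lambda^{O(1)}$ bit operations.

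On a line, Fisher's computation has been accelerated to $O(KG)$ operations on sorted data by Wu [13], and to $O(K\log K)$ by Chi and Lian [2]. The Theorem adds nothing to that case. In the plane the problem is NP-hard [11]. Inaba, Katoh and Imai [10] solved it in $K^{O(G)}$ operations by enumerating Voronoi partitions, the counterparts of Fisher's contiguous partitions.

When the group centers must come from a given list of polynomial length, planar separators reduce the exponent to $O(\sqrt G)$ [3], [12]. This covers integer data bounded by a fixed power of $K$, but general data have exponentially many possible group means. For general data the closest earlier work is the recent paper [5], which attains $K^{O(G/(\log G)^{2/3})}$ by keeping representative lists of assignments for parts of the data. The Theorem replaces its logarithmic saving in the exponent by a power of $G$.

Several ingredients are borrowed:

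- the cutting of an unknown Voronoi diagram along separators [3], [12];
- Djidjev's separator theorem with vertex costs [4], applied repeatedly in the manner of Frederickson [7];
- the counting of optimal solutions as a few parameters vary, familiar from Gusfield [9];
- the integration by which Gehring [8] improved a reverse Hölder inequality.

The new step is to attach to each optimal center the length of its shortest description, and to show that these lengths satisfy an inequality of Gehring's type.

## 2. THE UNRESTRICTED PROBLEM

If there are at most $G$ distinct measures, a partition with $D=0$ is found at once. We assume there are more. For a set $R$ of elements and a finite set $Z$ of points, write

$$D_R(Z)=\sum_{i\in R}w_i\min_{z\in Z}|a_i-z|^2, \tag{2}$$

an empty minimum being infinite. The subscript is omitted when $R$ contains all elements.

A *center set* is a set of at most $G$ points. It is *optimal* if it minimizes $D(Z)$. Optimal sets exist, because assigning the elements to nearest centers and replacing the centers by the group means does not increase $D(Z)$, and there are only finitely many means. The planar form of Fisher's contiguity theorem is the following well-known fact.

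> *Center Lemma:* An optimal set has exactly $G$ points. Each element has a unique nearest center, and each center is the mean of the nonempty group of elements nearest to it.

*Proof.* Take any assignment to nearest centers. If it used fewer than $G$ centers, we could keep those used and add one at a measure outside the set, lowering the cost. So there are $G$ nonempty groups. Each center is the mean of its group, since otherwise moving it to the mean would lower the cost.

Suppose $a_i$ had two nearest centers $z\ne z'$. These conclusions hold for either assignment of $i$. Thus $z$ is the mean of its group both with and without $i$, which gives $a_i=z$. In the same way $a_i=z'$, a contradiction. ∎

An optimal set therefore yields a least squares partition, and there are only finitely many optimal sets.

Ties will be broken as follows. For distinct finite sets $Z,Z'$, say that $Z$ *precedes* $Z'$ if the lexicographically greatest point of their symmetric difference belongs to $Z'$. This is a total order. Let $Z^*$ be the first optimal set. The *center of an element* will mean its nearest point in $Z^*$.

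On a line, a run of consecutive groups is specified by two end points, however many groups it contains. We need a planar substitute. A *triangle set* is the set of elements whose measures lie in an intersection of three open half-planes. A set of elements has *complexity at most $b$* if it is the symmetric difference of at most $b$ triangle sets. For a set $I$ of vertices of a graph, $N(I)$ denotes the vertices outside $I$ that have a neighbor in $I$.

> *Map Lemma:* There is a simple planar graph $\Gamma$, whose vertices are the points of $Z^*$ and three auxiliary vertices, with the following properties.
>
> (a) For each $I\subseteq Z^*$ there is a set $R(I)$ of complexity at most $6|N(I)|$ that contains every element whose center is in $I$, and only elements whose centers are in $I\cup N(I)$.
>
> (b) For each $v\in Z^*$ there are open half-planes $H_{vu}$, one for each neighbor $u$, whose intersection contains exactly the elements with center $v$. If $u\in Z^*$, then $H_{vu}$ contains every element strictly nearer to $v$ than to $u$.

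The proof is in Appendix A. The graph $\Gamma$ is used only in the analysis.

## 3. THE PROBLEM WITH SOME CENTERS FIXED

Suppose that only the elements of a set $R$ are considered, and that some centers are prescribed. Fisher's suboptimization lemma then takes the following form.

> *Suboptimization Lemma:* Let $J$ and $Y$ be disjoint subsets of $Z^*$. Let $R$ contain every element whose center is in $J$, and only elements whose centers are in $J\cup Y$. Among all sets $C$ of at most $|J|$ points, $J$ is the first minimizer of $D_R(C\cup Y)$.

*Proof.* Suppose $D_R(C\cup Y)\le D_R(J\cup Y)$, and put $Z'=(Z^*\setminus J)\cup C$. We have $D_R(J\cup Y)=D_R(Z^*)$, and every element outside $R$ still has its center in $Z'$. Hence

$$D(Z')\le D_R(C\cup Y)+D(Z^*)-D_R(Z^*)\le D(Z^*).$$

Equality must hold throughout, so $J$ is a minimizer and $Z'$ is optimal. By the Center Lemma $Z'$ has $G$ points, so $C$ is disjoint from $Z^*\setminus J$. The symmetric difference of $Z'$ and $Z^*$ is therefore that of $C$ and $J$. If $C\ne J$, then $Z^*$ precedes $Z'$, and consequently $J$ precedes $C$. ∎

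Some prescribed centers will be too expensive to guess, and will be left as unknowns. A *free site* is an affine function $s$ on the plane, and its "squared distance" from $a$ is defined to be $|a|^2+s(a)$. An ordinary point $z$ is the free site $s(a)=|z|^2-2z\cdot a$. Formula (2) thus extends to sets containing free sites. Each free site has three real parameters, and its squared distances are affine in them.

We use the standard fact that $M$ affine functions of $p$ variables have at most $(2M+1)^p$ sign vectors, zero being counted as a sign. For fixed $p$ these can be listed in $M^{O(1)}$ operations, by adding one function at a time and testing feasibility by Fourier–Motzkin elimination.

> *Selection Lemma:* Fix a list of $f$ center sets that includes the empty set, a center set $Y$, sets of elements $R_1,\dots,R_t$, nonnegative integers $g_1,\dots,g_t$, and an integer $e$ with $0\le e\le d$. Given a collection $F$ of $e$ free sites, let $C_j$ be the first minimizer of $D_{R_j}(C\cup Y\cup F)$ among the listed sets with $|C|\le g_j$. As $F$ varies, $(C_1,\dots,C_t)$ takes at most
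> $$(15d^2Kt)^{3d}f^{9d} \tag{3}$$
> values. For fixed $d\ge1$, they can be listed in $(Ktf)^{O(1)}$ operations.

*Proof.* The case $e=0$ is trivial. Otherwise, for each element, compare its squared distances from the free sites with one another, and with its squared distance from each nonempty $C\cup Y$. These comparisons are the signs of at most $2d^2Kf$ affine functions of $3e$ variables.

Where these signs are fixed, each $D_{R_j}(C\cup Y\cup F)$ is a known affine function of the parameters. The signs of at most $tf^2$ differences then determine all the $C_j$. The number of outcomes is thus at most $(5d^2Kf)^{3d}(3tf^2)^{3d}$, which is (3).

To list the outcomes, take each sign vector of the first collection of functions, list the sign vectors of both collections together, and retain those that extend it. ∎

The exponent of $f$ in (3) does not depend on $t$. Choosing the $C_j$ independently could give $f^t$ possibilities.

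## 4. METHOD OF SOLUTION

Let $d$ be the absolute constant specified at the start of Appendix B. We build increasing lists $\mathcal F_0,\mathcal F_1,\dots$ of center sets. The list $\mathcal F_0$ contains only the empty set. For $\ell\ge1$, the list $\mathcal F_\ell$ consists of $\mathcal F_{\ell-1}$ and all sets of at most $G$ points produced by the following rules.

*Union.* If $\ell_1+\ell_2+1\le\ell$, take the union of a member of $\mathcal F_{\ell_1}$ and a member of $\mathcal F_{\ell_2}$.

*Mean.* If $\ell_1+m+1\le\ell$, take $Y\in\mathcal F_{\ell_1}$, one free site, and $m$ open half-planes. Collect the elements that lie in all the half-planes and are strictly nearer to the free site than to every point of $Y$. If there are any, produce the one-point set consisting of their weighted mean.

*Selection.* Take $Y\in\mathcal F_{\ell_1}$, at most $d$ free sites, and an integer $\lambda\ge0$. Take also $t\ge1$ sets $R_j$ of complexity at most $b_j$, and integers $0\le g_j\le G$, subject to

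$$\ell_1+9d\lambda+\sum_{j=1}^t(b_j+1)\le\ell. \tag{4}$$

Choose $C_1,\dots,C_t$ from $\mathcal F_\lambda$ as in the Selection Lemma, and produce their union.

Each rule refers only to earlier lists and to the data.

> *Counting Lemma:* For $\ell\ge1$, the list $\mathcal F_\ell$ has at most $(K+\ell)^{O(\ell)}$ members and can be constructed in $(K+\ell)^{O(\ell)}$ operations.

*Proof.* Put $M=K+\ell$. We prove by induction that $|\mathcal F_\ell|\le M^{\gamma\ell}$ for an absolute constant $\gamma$. Let $u\ge1$ be the charge made by a rule apart from its use of earlier lists, namely $1$, $m+1$ or $\sum(b_j+1)$.

Half-planes cut out $K^{O(1)}$ sets of elements, so there are $K^{O(1)}$ triangle sets. For a given $Y$, the free site in the mean rule has $K^{O(1)}$ different effects. In the selection rule, the numbers $t,b_j,g_j$, the sets $R_j$ and the number of free sites can be chosen in $K^{O(u)}$ ways, and (3) bounds the outcomes of each choice.

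Once the rule, $u$, and the indices of the earlier lists are fixed, there are therefore at most $M^{\gamma_0u+\gamma(\ell-u)}$ outputs, where $\gamma_0$ is an absolute constant independent of $\gamma$. Enlarging $\gamma_0$, we may assume there are at most $M^{\gamma_0}$ ways to fix these things. For $\gamma=2\gamma_0+1$ we obtain

$$|\mathcal F_\ell|\le M^{\gamma(\ell-1)}+M^{\gamma\ell-\gamma+2\gamma_0}\le M^{\gamma\ell}.$$

The same choices can be enumerated in $M^{O(\ell)}$ operations, using the listing of sign vectors and the Selection Lemma. ∎

The main part of the argument, given in Appendix B, is that $Z^*$ appears early.

> *Completeness Lemma:* There are absolute constants $A$ and $\varepsilon>0$ such that $Z^*\in\mathcal F_\ell$ for $\ell=\lceil52A\,G^{1-\varepsilon}\rceil$.

*Proof of the Theorem.* Construct this list, choose a member with least $D(Z)$, and assign each element to its nearest center. The chosen set is optimal, so the result is a least squares partition. Since $\ell=O(G^{1-\varepsilon})$ and $G<K$, the Counting Lemma gives the stated number of operations.

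Every point in every list is the mean of a subset of the original data. For rational data, therefore, these points and the coefficients of all the affine functions used have length $\Lambda^{O(1)}$. Elimination in a fixed number of variables preserves this bound, which gives the statement about bit operations. ∎

The method has two limitations. The value of $\varepsilon$ supplied by the proof is minute and the implied constants are very large, so the improvement is only asymptotic. Also, the lists must be stored, and no better bound is claimed for storage than for time.

## 5. GENERALIZATION

Running the method for each number of groups from $1$ to $G$ gives a table like Fisher's within the same bound.

The two dimensions may also be given unequal importance, by replacing $|a|^2$ with any positive definite quadratic form. A linear change of variables reduces the analysis to the case treated. The algorithm need not carry out this change, which preserves means, half-planes and affine functions, and any fixed ordering of points serves to break ties.

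In three dimensions the graph of neighboring groups need not have small separators, and the argument does not apply. Whether the exponent for arbitrary data in the plane can be lowered to $O(\sqrt G)$ is not settled here.

## APPENDIX A: PROOF OF THE MAP LEMMA

Add three auxiliary points forming a triangle with $Z^*$ in its interior, so far away that every element is strictly nearer to its own center than to any of them. Perturb the $G+3$ points so that no three are collinear and no four lie on a circle. Make the perturbation small enough to preserve the containment and every strict inequality of the form $|a_i-v|<|a_i-u|$.

Consider the Voronoi diagram of the perturbed points. The cells belonging to $Z^*$ are bounded convex polygons, and exactly three cells meet at each corner. By the Center Lemma, each $a_i$ lies in the interior of the cell of its center. Let $\Gamma$ join two points when their cells share a side. This graph is simple and planar. Let $H_{vu}$ consist of the points strictly nearer to the perturbed $v$ than to the perturbed $u$. Property (b) follows.

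For (a), choose a *gate* in the relative interior of each side and a *hub* in the interior of each cell. Join each hub to the gates of its cell by segments, called *spokes*. The hubs can be chosen so that no spoke contains an $a_i$. At each corner of a cell, two spokes cut off a quadrilateral. The three quadrilaterals at a corner of the diagram form a hexagon, whose boundary consists of three paths hub–gate–hub, each representing an edge of $\Gamma$. These hexagons have disjoint interiors and cover the bounded cells.

Let $R(I)$ consist of the elements lying in the hexagons at the corners of the cells of $I$. It contains every element with center in $I$. Since the three cells at a corner are pairwise adjacent, it contains only elements with centers in $I\cup N(I)$.

A path hub–gate–hub with an end in $I$ lies between two chosen hexagons. Hence the boundary of their union consists of paths with both ends in $N(I)$. By planarity there are at most $3|N(I)|$ such paths, and so at most $6|N(I)|$ boundary spokes.

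Choose a point $o$ in general position, and form the open triangle spanned by $o$ and each boundary spoke. A measure $a_i$ lies in such a triangle exactly when the ray from $a_i$ directed away from $o$ crosses that spoke. It lies in the union of the chosen hexagons exactly when the number of crossings is odd. Thus $R(I)$ is the symmetric difference of these triangle sets. ∎

## APPENDIX B: PROOF THAT THE LIST CONTAINS AN OPTIMAL SET

For a function $c$ on vertices, $c(S)$ denotes its sum over $S$. We use the following separator theorem [4]; see also [1].

> There is an absolute constant $\beta$ with this property. If the vertices of a planar graph have nonnegative masses and nonnegative costs $c(v)$, they can be partitioned into sets $V_1,V_2,W$ so that no edge joins $V_1$ to $V_2$, each of $V_1,V_2$ has at most two thirds of the total mass, and $c(W)\le\beta\big(\sum_v c(v)^2\big)^{1/2}$.

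Take $\beta$ to be a positive integer, and put $d=300\beta^2$.

### Dividing the graph

Given costs $0<c(v)\le1$ on $\Gamma$, define for $I\subseteq Z^*$

$$\Phi(I)=\sum_{v\in I}c(v)^2+c(N(I)).$$

Call $I$ *small* if $\Phi(I)\le d$ and $c(v)<1$ for all $v\in I$. A small set has at most $d$ neighbors of cost $1$.

> *Division Lemma:* Every $I\subseteq Z^*$ is the disjoint union of a set $S$ and $t\ge1$ small sets $I_1,\dots,I_t$, possibly empty, such that no edge joins two different $I_j$ and
> $$t+c(S)\le1+2\Phi(I). \tag{5}$$

*Proof.* First put into $S$ all vertices of $I$ that have cost $1$. This costs at most $\Phi(I)$. It does not increase $\Phi$, since such a vertex contributes $1$ as a member and at most $1$ afterwards.

For a set $I'$ with no vertex of cost $1$, we claim that if $\varphi\ge\max(\Phi(I'),d/3)$, then there is a division with

$$t+c(S)\le\varphi-9\beta\sqrt\varphi.$$

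If $\varphi\le d$, take $I'$ as the only part. The right side is at least $1$, since $\sqrt\varphi\ge10\beta$.

If $\varphi>d$, apply the separator theorem to the graph induced on $I'\cup N(I')$, with masses $c(v)^2$ on $I'$ and $c(v)$ on $N(I')$. Both the total mass and the sum of squared costs are at most $\varphi$, so $c(W)\le\beta\sqrt\varphi$. Choose $\alpha_1,\alpha_2\in[1/3,2/3]$ with sum $1$ such that $V_h$ has mass at most $\alpha_h\varphi$. Since $N(I'\cap V_h)\subseteq(N(I')\cap V_h)\cup W$,

$$\Phi(I'\cap V_h)\le\varphi_h:=\alpha_h\varphi+\beta\sqrt\varphi.$$

We have $d/3\le\varphi_h\le3\varphi/4$, so the claim applies inductively to both sets. Put $I'\cap W$ into $S$. Since $\sqrt{\alpha_1}+\sqrt{\alpha_2}\ge4/3$, the total is at most

$$\beta\sqrt\varphi+\sum_{h=1}^2\big(\varphi_h-9\beta\sqrt{\varphi_h}\big)\le\varphi+3\beta\sqrt\varphi-12\beta\sqrt\varphi,$$

as claimed. Thus $I'$ can be divided with $t+c(S)\le\max(1,\Phi(I'))$, and (5) follows. ∎

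### Describing a small set

Let the *rank* $\rho(Z)$ be the least $\ell$ with $Z\in\mathcal F_\ell$. For $v\in Z^*$ put $q(v)=\rho(\{v\})$, and for an auxiliary vertex put $q(v)=1$.

The mean rule with $Y$ empty, together with part (b) of the Map Lemma, gives $1\le q(v)\le\deg(v)+1$. As $\Gamma$ has at most $3G+3$ edges,

$$q(Z^*)\le7G+6\le13G. \tag{6}$$

By the union rule,

$$\rho(Y)\le2q(Y)\qquad\text{for every }Y\subseteq Z^*. \tag{7}$$

For a real scale $X>0$ use the costs

$$c_X(v)=\min(1,q(v)/X),$$

and write $\Phi_X$ and *$X$-small* for the corresponding notions. Put

$$L=18d,\qquad T=1+2L^2d,\qquad A=40T^2.$$

> *Rank Lemma:* Every $X$-small set $I$ has $\rho(I)\le AX$.

The neighbors of $I$ may have ranks far above $X$. They will enter only as free sites.

*Proof.* If $X\le1$, all costs are $1$, so $I$ is empty and has rank $0$. Let $X>1$, and assume inductively that the statement holds at scale $X'=X/L$.

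Since $c_X\le c_{X'}\le Lc_X$, we have $\Phi_{X'}(I)\le L^2d$. The Division Lemma at scale $X'$ gives $S$ and $X'$-small sets $I_1,\dots,I_t$ with $t\le T$ and $c_X(S)\le T$. By induction, every $I_j$ belongs to $\mathcal F_\lambda$, where $\lambda=\lfloor AX/L\rfloor$.

Let $F$ consist of the vertices of $N(I)\cap Z^*$ with $q(v)\ge X$. There are at most $d$ of them. Let $Y$ consist of $S$ and the remaining vertices of $N(I)\cap Z^*$. Every vertex of $Y$ has $q(v)=Xc_X(v)$, so

$$q(S)\le TX,\qquad q(Y)\le(T+d)X.$$

Also $N(I_j)\subseteq S\cup N(I)$, and every cost $c_X(v)$ is at least $1/X$. Therefore $|N(I_j)|\le(T+d)X$.

Apply the selection rule with this $Y$ and $\lambda$, with the points of $F$ as free sites, and with $R_j=R(I_j)$ and $g_j=|I_j|$. The set $Y\cup F$ lies in $Z^*\setminus I_j$ and contains $N(I_j)\cap Z^*$. By the Map Lemma and the Suboptimization Lemma, the rule selects $C_j=I_j$ for every $j$. One further union adds $S$. From (4) and (7),

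$$\rho(I)\le2(T+d)X+9d\lambda+T\big(6(T+d)X+1\big)+2TX+1.$$

Here $9d\lambda\le AX/2$. Since $d\le T$ and $X>1$, the other terms total at most $20T^2X=AX/2$. ∎

### Recovering the expensive centers

Put $B=9d(A+1)+225$.

> *Tail Lemma:* For every $X\ge1$,
> $$\sum_{v\in Z^*:\ q(v)\ge X}q(v)\le BX\sum_{v\in Z^*}\min\big(1,q(v)/X\big)^2. \tag{8}$$

*Proof.* Call $v\in Z^*$ *heavy* if $q(v)\ge X$, and let $\Psi$ be the sum on the right of (8). We may assume there is a heavy vertex. Then $\Psi\ge1$, and $\Phi_X(Z^*)\le\Psi+3\le4\Psi$.

Divide $Z^*$ at scale $X$. By (5), $t+c_X(S)\le9\Psi$, and hence $|S|\le9X\Psi$. Every heavy vertex lies in $S$.

For a heavy $v$, let $n_v$ be the number of parts $I_j$ adjacent to $v$, and let $Y_v$ be their union. The Rank Lemma and the union rule give $\rho(Y_v)\le n_v(AX+1)$. Let $m_v$ be the number of neighbors of $v$ that are auxiliary or lie in $S$.

Apply the mean rule to $Y_v$, the free site $v$, and the half-planes $H_{vu}$ for these $m_v$ neighbors. Every element with center $v$ is collected, because its nearest center is unique. Conversely, every other neighbor $u$ of $v$ belongs to $Y_v$. A collected element is strictly nearer to $v$ than to such a $u$, and so lies in $H_{vu}$. By part (b) of the Map Lemma, its center is $v$.

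The rule therefore produces $\{v\}$. Since $q(v)$ is the *least* index of a list containing $\{v\}$,

$$q(v)\le n_v(AX+1)+m_v+1.$$

Now sum over the heavy vertices. Each part has at most $d$ heavy neighbors, so $\sum n_v\le dt\le9d\Psi$. Planarity gives $\sum m_v\le6(|S|+3)\le24|S|$. The total is at most

$$9d(A+1)X\Psi+25|S|\le BX\Psi.\qquad∎$$

### Conclusion

Put $\delta=1/(6B)$. Multiply (8) by $X^{\delta-1}$ and integrate over $X\ge1$. A vertex with $q(v)=q$ contributes $(q^{1+\delta}-q)/\delta$ on the left. On the right it contributes at most

$$B\left(\int_0^qX^\delta\,dX+q^2\int_q^\infty X^{\delta-2}\,dX\right)=Bq^{1+\delta}\left(\frac1{1+\delta}+\frac1{1-\delta}\right)\le3Bq^{1+\delta}.$$

Since $3B\delta=1/2$, it follows from (6) that

$$\sum_{v\in Z^*}q(v)^{1+\delta}\le2q(Z^*)\le26G. \tag{9}$$

Take $X=2(26G)^{1/(1+\delta)}$. By (9), every $v\in Z^*$ has $c_X(v)\le1/2$, and

$$\Phi_X(Z^*)\le\sum_{v\in Z^*}\big(q(v)/X\big)^{1+\delta}+3\le4\le d.$$

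Thus $Z^*$ itself is $X$-small. The Rank Lemma gives

$$\rho(Z^*)\le AX\le52A\,G^{1-\varepsilon},\qquad\varepsilon=\frac{\delta}{1+\delta}=\frac1{6B+1}.$$

This proves the Completeness Lemma. ∎
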